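\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}

\title{Local Optimality of Thresholding-based Iterative Selection Procedures from a Fixed Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the point computed by a thresholding-based iterative selection procedure (TISP). She's convergence theorem shows that TISP decreases a penalized least squares objective under a spectral condition on the design. It leaves open whether the procedure ends at a local minimizer or at a saddle point, and general theorems on saddle avoidance need a random start or injected noise. We show that for piecewise linear rules the randomness of the data is enough. With a prescribed start, a prescribed constant step and no damping, TISP converges geometrically to a local minimizer for almost every data set. When $p>n$, a mild shape condition and an arithmetic non-resonance condition are used to handle limits that select $n$ or more variables. Both hold at the zero start for SCAD and MCP with their usual parameters, and non-resonance cannot be dropped. The range of step sizes is the largest possible for these rules. The proof rests on a period-two theorem for the thresholding pattern, which holds for all data.
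\end{abstract}

\section{Introduction}
The lasso \cite{Tib} can be computed by alternating a gradient step with soft-thresholding \cite{Daub}. The rules behind SCAD \cite{FanLi} and MCP \cite{Zhang} cause less bias, but their penalties are not convex. She \cite{She09} treated all thresholding rules together under the name TISP. The convergence theorem of that paper \cite[Theorem 3.1]{She09} says that the objective decreases along the iterates when the design is suitably scaled. Later work added convergence of the whole sequence and rates of convergence (Attouch \emph{et al.}~\cite{ABS}, Bayram \cite{Bayram}, Li \& Pong \cite{LiPong}). For a nonconvex objective these results lead to a fixed point, which need not be a local minimizer \cite{She16}. The distinction matters because much of the statistical theory for SCAD and MCP concerns local minimizers. Saddle points can be excluded by randomizing the algorithm (Lee \emph{et al.}~\cite{Lee}, Davis \& Drusvyatskiy \cite{DD}), but TISP is deterministic and is normally started at zero.

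Our aim is to strengthen the conclusion of the convergence theorem from descent to almost sure local optimality, without changing the algorithm. We do so for piecewise linear rules. Section 2 explains the obstacle and the mechanism that removes it. Section 3 describes the long-run behavior of TISP for arbitrary data and reviews related work. Section 4 contains the main result, Theorem \ref{main}, with a version for fixed designs and examples showing what cannot be improved. Section 5 discusses the limitations. The proofs are collected in the Appendix.

\section{Motivation -- From Random Starts to Random Data}
Let $X=[x_1,\dots,x_p]\in\R^{n\times p}$ and $y\in\R^n$, with no relation assumed between $n$ and $p$. The objective is
\begin{equation}
f(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{i=1}^pP(\beta_i).
\end{equation}
Write $\Sigma=X^TX$, $\mu=\|X\|_2^2$, $W=I-\Sigma$ and $b=X^Ty$. For a rule $\Theta$ applied componentwise, TISP is
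\begin{equation}
u_j=W\beta^{(j)}+b,\qquad \beta^{(j+1)}=\Theta(u_j).\label{tisp}
\end{equation}
The following rules are odd functions, given here for $t\ge0$.

\medskip
\noindent\textbf{Example 1. Soft, hard and hybrid rules.} These are $(t-\lambda)_+$, $t1_{t\ge\lambda}$ and $t1_{t\ge\lambda}/(1+\eta)$, with $\lambda,\eta>0$.

\noindent\textbf{Example 2. SCAD rule.} For $a>2$, $\Theta(t)$ is $(t-\lambda)_+$ on $[0,2\lambda]$, $((a-1)t-a\lambda)/(a-2)$ on $[2\lambda,a\lambda]$, and $t$ beyond. The usual value is $a=3.7$.

\noindent\textbf{Example 3. MCP rule.} For $\gamma>1$, $\Theta(t)$ is $\frac{\gamma}{\gamma-1}(t-\lambda)_+$ on $[0,\gamma\lambda]$, and $t$ beyond. The usual value is $\gamma=3$.
\medskip

The standard proof of saddle avoidance shows that the starts attracted to a saddle form a null set. This says nothing about the particular start $\beta^{(0)}=0$. It also requires preimages of null sets to be null, which fails for \eqref{tisp} because thresholding collapses open sets.

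We fix the start and vary the data. Each rule above is affine on each of finitely many intervals. The list $\pi_j$ of the intervals that contain the coordinates of $u_j$ is called the \emph{pattern} at step $j$. It determines a diagonal matrix of slopes $D_j$ and a vector of intercepts $c_j$ with
\begin{equation}
\beta^{(j+1)}=D_j(W\beta^{(j)}+X^Ty)+c_j.\label{formal}
\end{equation}
Once the patterns are frozen, \eqref{formal} defines a \emph{formal orbit} for every $(X,y)$, polynomial in the data. Convergence to a saddle imposes an analytic equation on the formal orbit. To show that this equation is not an identity, we deform $X$ until some coordinates decouple, and evaluate it there. The deformed design need not produce the frozen patterns.

This gives one null set for each sequence of patterns. We therefore need to know first that only countably many sequences occur.

\section{TISP with Piecewise Linear Rules}
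\subsection{Rules and Penalties}
As in \cite{She09}, a thresholding rule is an odd, nondecreasing, unbounded function with $0\le\Theta(t)\le t$ for $t\ge0$. Its penalty is
\[
P(\theta)=\int_0^{|\theta|}(\Theta^{-1}(s)-s)\,ds,\qquad \Theta^{-1}(s)=\sup\{t:\Theta(t)\le s\}.
\]
In Examples 2 and 3 this gives the usual SCAD and MCP penalties.

Throughout, $\Theta$ is \emph{piecewise linear}. This means that $\R$ is a disjoint union of finitely many intervals of positive length, the \emph{pieces}, on each of which $\Theta$ agrees with an affine map $t\mapsto dt+c$. These maps, regarded as functions on all of $\R$, are the \emph{branches}. Neighboring pieces have different branches, and the point between them is a \emph{knot}. We call $\Theta$ of \emph{hard type} if it jumps at every knot between a piece of slope zero and a piece of positive slope. The hard and hybrid rules are of this type.

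Let $\bar d$ be the maximum of $1$ and all the slopes. Put $L=1-1/\bar d$ if $\Theta$ is continuous, and $L=1$ otherwise. The curvature condition of \cite{She09} then holds with the matrix $LI$. For the soft, SCAD and MCP rules, $L$ equals $0$, $1/(a-1)$ and $1/\gamma$.

\subsection{Convergence of TISP and of Its Patterns}
In this notation, \cite[Theorem 3.1]{She09} states that $f(\beta^{(j)})$ is nonincreasing if $\mu\le2-L$, and that it drops by at least a constant times $\|\beta^{(j+1)}-\beta^{(j)}\|^2$ if $\mu<2-L$. We call $\mu$ \emph{admissible} if
\begin{equation}
\mu<2-L\quad\text{or}\quad\mu\le1.
\end{equation}
The second option adds the standard normalization $\|X\|_2=1$ for discontinuous rules. Every admissible $\mu$ satisfies $\mu<1+1/\bar d$.

\begin{theorem}\label{period}
Let $X$, $y$ and $\beta^{(0)}$ be arbitrary. Suppose that $\mu\le1$, or that $\mu\le2$ and $\Theta$ is continuous or of hard type. Then $\pi_{j+2}=\pi_j$ for all large $j$, and the even and the odd iterates converge geometrically. If $\mu$ is admissible, the whole sequence converges geometrically to a point $\beta^*$.
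\end{theorem}

The theorem covers every admissible $\mu$. It does not assume that the iterates are bounded or that the limit avoids the knots. For the hard and hybrid rules it applies on twice the range of the descent theorem, where TISP may approach a cycle of length two.

\subsection{Related Work}
The main contribution of this paper is the local optimality proved in Section 4. Geometric convergence is not itself the new point. Bounded descent sequences converge under the Kurdyka--\L ojasiewicz property \cite{ABS}, and the exponent is $1/2$ for least squares with SCAD or MCP \cite{LiPong}. Our Lemma \ref{quad} is an elementary form of the error bound method of Luo \& Tseng \cite{LuoTseng}.

Optimality of the limit is known in two situations without strict saddles. Bayram \cite{Bayram} treats convex $f$, and Blumensath \& Davies \cite{BD} treat hard-thresholding. The difficulty here comes from slopes greater than one.

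For general weakly convex problems, the closest result is that of Davis \& Drusvyatskiy \cite{DD}. They prove that a \emph{damped} proximal gradient method with a \emph{random start} converges only to local minimizers, under a strict saddle property. For semialgebraic problems that property holds after almost every linear perturbation in $\R^p$. When $p>n$, varying $y$ reaches only a null set of such perturbations. Indeed, interpolating SCAD fixed points can lie on knots for an open set of data, and our proof has to deal with them. Other approaches perturb the iteration itself \cite{DDJ,Escape}. Mu\c{s}at \& Boumal \cite{MB} use generic step sizes in smooth problems to make preimages of null sets null, and their conclusion again concerns almost every start. None of these results applies to \eqref{tisp} started at zero.

The affine form \eqref{formal} was used for the lasso by Tao \emph{et al.}~\cite{TBZ}. For degenerate convex problems, Fadili \emph{et al.}~\cite{FMP} confine the eventual support between two sets. The two-step energy in our proof of Theorem \ref{period} comes from the period-two theorems for symmetric neural networks \cite{GO,MW,Koiran}. We also use the forward--backward envelope \cite{PB} and the log-convexity of norms familiar from the power method.

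\section{Local Optimality via TISP}
\subsection{Assumptions on $\Theta$ and the Start}
From now on, $\Theta$ vanishes on a neighborhood of zero. Call the limit $\beta^*$ \emph{unsaturated} if $p\le n$ or $\|\beta^*\|_0<n$. Such limits need no further assumption. For the others we use two conditions, neither of which involves the data.

\begin{itemize}
\item[(A1)] There is $t_*\in(0,\infty]$ such that $\Theta(t+)<t$ for $0<t<t_*$ and $\Theta(t)=t$ for $t>t_*$.
\item[(A2)] \emph{Non-resonance.} Let $\mathcal T$ consist of the fixed points of the branches with slope greater than one, together with $\pm t_*$ if $t_*<\infty$. No finite composition of branches, including the empty one, maps a coordinate of $\beta^{(0)}$ into $\mathcal T$.
\end{itemize}

Condition (A1) says that a rule which has stopped shrinking does not start again. It holds in Examples 1--3.

\begin{proposition}\label{arith}
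For $\beta^{(0)}=0$ and any $\lambda>0$, (A2) holds for the soft, hard and hybrid rules, for SCAD with any rational $a>2$ that is not an integer, and for MCP with any rational $\gamma>2$.
\end{proposition}

\subsection{Random Designs}
The step size enters \eqref{tisp} through the scale of $X$. We prescribe this scale exactly, by normalizing a raw design $Z$.

\begin{theorem}\label{main}
Let $n\ge2$ and $p\ge1$. Fix $\beta^{(0)}$ and an admissible $\mu>0$, and run TISP with $X=\sqrt\mu\,Z/\|Z\|_2$. The following hold for Lebesgue almost every $(Z,y)\in\R^{n\times p}\times\R^n$.
\begin{itemize}
\item[(i)] If $\beta^*$ is unsaturated, it is a strict local minimizer of $f$.
\item[(ii)] Under (A1) and (A2), $\beta^*$ is a local minimizer of $f$, whatever its support. It is strict unless $X\beta^*=y$.
\end{itemize}
In both cases $\beta^*=\Theta(W\beta^*+b)$, and the pattern is eventually constant.
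\end{theorem}

By integrating over $\mu$, the same conclusions hold for almost every pair $(X,y)$ with $\|X\|_2^2$ admissible. Taking $\mu=1$ gives the usual way of running the procedure.

\begin{corollary}
Let $n\ge2$ and let $(Z,y)$ have a joint density. Run TISP from zero on $X=Z/\|Z\|_2$, using SCAD with $a=3.7$ or MCP with $\gamma=3$. With probability one, for all $\lambda$ in any fixed countable grid, the iterates converge geometrically to a local minimizer of $f$.
\end{corollary}

No sparsity of the signal, signal strength or restricted eigenvalue condition is assumed.

\subsection{Fixed Designs}
A design is in \emph{general position} if any $\min(n,p)$ of its columns are linearly independent. For such a design, noise in the response already excludes unsaturated saddles.

\begin{theorem}\label{fixed}
Let $Z$ be in general position and $X=Z/k_0$. There is a countable set $\mathcal K$, depending only on $Z$ and the slopes of $\Theta$, with the following property. Suppose $k_0\in(0,\infty)\setminus\mathcal K$ and $\mu$ is admissible, and fix any $\beta^{(0)}$. Then for all $y$ outside a countable union of hyperplanes, an unsaturated limit is a strict local minimizer of $f$.
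\end{theorem}

\subsection{Sharpness}
\begin{proposition}\label{sharp}
\begin{itemize}
\item[(i)] Suppose $\Theta$ is discontinuous or has a slope of at least one. If $\mu$ is not admissible, then for $p=1$ and any start, TISP fails to converge on a set of data of positive measure.
\item[(ii)] Take MCP with $\gamma=3$ and $\lambda=1$, any $p>n$, and $\mu=1/2$. From the resonant start $(3,\dots,3)^T$, TISP converges to a point that is not a local minimizer for a nonempty open set of $(Z,y)$.
\item[(iii)] For the same rule and the zero start, there is a design with two equal columns for which the limit is not a local minimizer for a nonempty open set of $y$.
\end{itemize}
\end{proposition}

Thus the range of $\mu$ in Theorem \ref{main} is exact for all the rules in Examples 1--3. Neither (A2) nor the exceptional set of designs can be removed.

\section{Discussion}
For piecewise linear rules, the descent property of TISP has been strengthened to almost sure convergence to a local minimizer, with the start and the step fixed in advance.

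There are three limitations. First, the descent theorem of \cite{She09} also covers curved rules, such as that of the transformed $l_1$-penalty, and our results do not. The stable manifold of a saddle is then no longer affine, and we cannot continue its equation to a decoupled design. Second, we give no bound on the geometric rate or on the time at which the pattern settles, and we make no claim of global optimality. Third, (A2) fails at the zero start for some parameters, such as SCAD with an integer $a$. We do not know whether saturated saddles are then reached with positive probability.

\appendix
\section{Proofs}
Constants $C>0$ and $q\in(0,1)$ may change from line to line but do not depend on $j$. We write $\Delta_j=\beta^{(j+1)}-\beta^{(j)}$, and $d_{j,i}$ for the $i$th diagonal entry of $D_j$.

\subsection{Proof of Theorem \ref{period}}
\begin{lemma}\label{quad}
Let $E_j=g_j(\xi_j)$ be nonincreasing and bounded below, where the $g_j$ come from a finite set of polynomials of degree at most two. If $\|\nabla g_j(\xi_j)\|^2\le C(E_{j-1}-E_{j+1})$ for large $j$, then $E_j-E_\infty=O(q^j)$.
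\end{lemma}
\begin{proof}
Let $g$ occur infinitely often. The range of the affine map $\nabla g$ is closed and contains vectors tending to zero, so $g$ has a critical point $\xi^*$. Diagonalizing the Hessian gives $|g(\xi)-g(\xi^*)|\le C\|\nabla g(\xi)\|^2$ for all $\xi$. Hence $g(\xi^*)=E_\infty$. With $\epsilon_j=E_j-E_\infty$ we get $\epsilon_{j+1}\le\epsilon_j\le C(\epsilon_{j-1}-\epsilon_{j+1})$ for large $j$, and so $\epsilon_{j+1}\le\frac{C}{1+C}\epsilon_{j-1}$.
\end{proof}

\begin{lemma}\label{modes}
Let $W$ be symmetric and $z_{j+1}=WD_jz_j$ for large $j$, where the $D_j$ come from a finite set of diagonal matrices with entries in $[0,\bar d]$. Suppose that for large $j$ and all $i$,
\begin{equation}
d_{j,i}>0\ \text{ and }\ z_{j,i}z_{j+2,i}>0\quad\Longrightarrow\quad d_{j+2,i}=d_{j,i}.\label{star}
\end{equation}
Then there are $\rho_1>\dots>\rho_s>0$, with $s\ge0$, and nonzero sequences $(w_{l,j})_j$ of period two such that, for large $j$,
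\[
z_j=\sum_{l=1}^s\rho_l^jw_{l,j},\qquad \rho_lw_{l,j+1}=WD_jw_{l,j}.
\]
\end{lemma}
\begin{proof}
All indices below are large. Put $N_j=z_j^TD_jz_j$. If some $N_j$ vanishes, then $z_j$ is eventually zero and $s=0$. Otherwise, symmetry gives $N_{j+1}=z_{j+2}^TD_jz_j$. By \eqref{star}, each positive term of this sum has $d_{j,i}=d_{j+2,i}$, so Cauchy--Schwarz gives $N_{j+1}^2\le N_jN_{j+2}$. The ratios $N_{j+1}/N_j$ are thus nondecreasing. They are at most $\bar d^2\|W\|_2^2$, so they converge to some $\rho^2$ with $\rho>0$.

Let $\tilde z_j=\rho^{-j}z_j$, $\tilde W=W/\rho$, $\tilde N_j=\rho^{-2j}N_j$ and $E_j=\tilde N_j-\tilde N_{j+1}\ge0$. Then
\[
E_j-E_{j+1}=\tilde N_j+\tilde N_{j+2}-2\tilde z_{j+2}^TD_j\tilde z_j\ge\frac1{2\bar d}\|D_{j+2}\tilde z_{j+2}-D_j\tilde z_j\|^2.
\]
To check this in coordinate $i$, use \eqref{star} if $d_{j,i}z_{j,i}z_{j+2,i}>0$, and drop the cross term otherwise. It follows that $\|\tilde z_{j+2}-\tilde z_j\|^2\le C(E_{j-1}-E_j)$.

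Now $E_j$ is the value at $\tilde z_j$ of the quadratic form with matrix $D_j-D_j\tilde WD_{j+1}\tilde WD_j$. Its gradient there is $2D_j(\tilde z_j-\tilde z_{j+2})$. Lemma \ref{quad} applies and yields $\tilde z_j=w_j+O(q^j)$ with $w_{j+2}=w_j$. The sequence $w_j$ is not zero, since $\tilde N_{j+1}/\tilde N_j\to1$.

If $w_{j,i}\ne0$ on a parity class of $j$, then $z_{j,i}$ has an eventually constant sign on that class. By \eqref{star}, $d_{j,i}$ is eventually constant there. So $D_jw_j$ has period two, and passing to the limit gives $\rho w_{j+1}=WD_jw_j$. In particular, $\rho^2$ is an eigenvalue of one of the finitely many matrices $WD_{j+1}WD_j$.

The sequence $z_j-\rho^jw_j$ satisfies the same recursion. It also satisfies \eqref{star}, because it differs from $z_j$ only where the slopes are already constant on the parity class. It is $O((q\rho)^j)$, so repeating the argument gives zero or a smaller rate. Only finitely many rates are possible, and the process stops.
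\end{proof}

Let $\Phi(u)=\sum_i\int_0^{u_i}\Theta$ and $G(\beta)=\sum_iP(\beta_i)+\|\beta\|^2/2$. Both functions are convex, and Young's equality gives
\begin{equation}
\Phi(u)+G(\Theta(u))=u^T\Theta(u),\qquad \Theta(u)\in\partial\Phi(u),\qquad u\in\partial G(\Theta(u)).\label{young}
\end{equation}
Write $\Theta=\Theta_c+\Theta_s$, where $\Theta_c(t)=\int_0^t\Theta'$ is nondecreasing and $\bar d$-Lipschitz, and $\Theta_s$ is a nondecreasing step function. Then
\begin{equation}
R(s,t):=\int_s^t(\Theta(x)-\Theta(s))\,dx\ge\frac{(\Theta_c(t)-\Theta_c(s))^2}{2\bar d}.\label{breg}
\end{equation}

\paragraph{Step 1: energy estimates.} We show that, for some sequence $\theta_j$ of period two,
\begin{equation}
R(u_{j,i},u_{j+2,i})\to0,\qquad \Theta_c(u_j)-\theta_j\to0,\qquad D_j(u_{j+2}-u_j)\to0.\label{three}
\end{equation}
Put $E_j=(u_j-b)^T\Theta(u_j)-\Phi(u_j)-\Phi(u_{j+1})$. By symmetry of $W$, $(u_{j+1}-b)^T\Theta(u_{j+1})=(u_{j+2}-b)^T\Theta(u_j)$. Therefore
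\[
E_j-E_{j+1}=\sum_iR(u_{j,i},u_{j+2,i})\ge0.
\]
With $\beta=\Theta(u_j)$ and $\beta'=\Theta(u_{j+1})$, \eqref{young} and $P\ge0$ give
\begin{align*}
E_j&=G(\beta)+G(\beta')-\beta^TW\beta'-b^T(\beta+\beta')\\
&\ge\|X(\beta+\beta')/2-y\|^2+\tfrac14(\beta-\beta')^T(2I-\Sigma)(\beta-\beta')-\|y\|^2\ge-\|y\|^2.
\end{align*}
This proves the first limit in \eqref{three}.

Given $\pi_j$ and $\pi_{j+1}$, $E_j$ is a quadratic polynomial in $u_j$, with gradient $D_j(u_j-u_{j+2})$. If $\Theta$ is continuous, \eqref{breg} gives
\[
\|u_{j+2}-u_j\|^2=\|W(\Theta(u_{j+1})-\Theta(u_{j-1}))\|^2\le C(E_{j-1}-E_j).
\]
If $\Theta$ is of hard type, there is $\epsilon>0$ such that $|\Theta(x)-\Theta(s)|\ge\epsilon|x-s|$ whenever $s$ lies in a piece of positive slope and $|x-s|\le\epsilon$. For such $s$ we have $R(s,t)\ge\frac\epsilon2\min(\epsilon,|t-s|)^2$. Hence $\|D_j(u_{j+2}-u_j)\|^2\le C(E_j-E_{j+1})$ for large $j$. In both cases Lemma \ref{quad} gives $E_j-E_{j+1}=O(q^j)$. Together with \eqref{breg} and the bounds just proved, this yields \eqref{three}.

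For an arbitrary rule with $\mu\le1$, use $V(\beta)=\frac12\beta^TW\beta-\Phi(W\beta+b)$. By \eqref{young},
\[
V(\beta^{(j)})=f(\beta^{(j+1)})+\tfrac12\Delta_j^TW\Delta_j-\tfrac12\|y\|^2,\qquad V(\beta^{(j)})-V(\beta^{(j+1)})\ge\tfrac12\Delta_j^TW\Delta_j.
\]
Given $\pi_j$, $V$ is a quadratic polynomial with gradient $-W\Delta_j$ at $\beta^{(j)}$. Since $0\preceq W\preceq I$, Lemma \ref{quad} shows that $u_{j+1}-u_j=W\Delta_j$ decays geometrically. So $u_j$ converges, and \eqref{three} holds again.

\paragraph{Step 2: reduction to Lemma \ref{modes}.} Define
\[
\bar\beta_j=\theta_j+\Theta_s(u_j),\qquad\bar u_{j+1}=W\bar\beta_j+b,\qquad z_j=u_j-\bar u_j.
\]
Then $z_{j+1}=W(\Theta_c(u_j)-\theta_j)\to0$, and $\bar u_j$ takes finitely many values. Thus $\Theta_c(\bar u_j)=\theta_j$ for large $j$. Also, the piece containing $u_{j,i}$ then has $\bar u_{j,i}$ in its closure, and is determined by $\bar u_{j,i}$ and the sign of $z_{j,i}$. Hence
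\begin{equation}
z_{j+1}=WD_jz_j,\qquad\beta^{(j+1)}=\bar\beta_j+D_jz_j.\label{lin}
\end{equation}
If $j$ is large and $d_{j,i}>0$, the last limit in \eqref{three} forces $\bar u_{j+2,i}=\bar u_{j,i}$. So \eqref{star} holds. By Lemma \ref{modes}, $z_j$ decays geometrically, and the sign of each $z_{j,i}$ is eventually constant on each parity class.

\paragraph{Step 3: jumps.} A jump of size $h>0$ at a knot $t$ divides $\R$ into two half-lines, each a union of pieces. If $u_{j,i}$ and $u_{j+2,i}$ lie in different half-lines, then $R(u_{j,i},u_{j+2,i})\ge h|u_{j+2,i}-t|$. For large $j$ this forces $\bar u_{j+2,i}=t$. By Step 2, all late crossings within a parity class then end in the same half-line. Successive crossings have opposite directions, so there are only finitely many.

Thus $\bar\beta_j$, $\bar u_j$ and $\pi_j$ eventually have period two. By \eqref{lin}, the even and the odd iterates converge geometrically.

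\paragraph{Step 4: admissible $\mu$.} Suppose $\Theta$ is continuous, and let $h$ be the difference of the two limits. The corresponding arguments of $\Theta$ differ by $-Wh$. As $\Theta$ is nondecreasing and $\bar d$-Lipschitz,
\[
\|h\|^2/\bar d\le-h^TWh\le(\mu-1)\|h\|^2,
\]
and so $h=0$.

Otherwise $\mu\le1$, so $u_j$ converges and $\bar u_j$ is eventually constant. Suppose that $l$ is the first index for which $w=w_{l,j}$ and $w'=w_{l,j+1}$ differ. For large $j$ put $\delta=D_jw-D_{j+1}w'$. We claim that $\delta_i(w_i-w_i')\ge0$ for every $i$. This is clear if $w_iw_i'\le0$. If $w_iw_i'>0$, the choice of $l$ makes $z_{j,i}$ and $z_{j+1,i}$ agree in sign, so $d_{j,i}=d_{j+1,i}$ and the claim follows.

Since $W\delta=\rho_l(w'-w)$, we obtain $\delta^TW\delta\le0$. But $W\succeq0$, so $W\delta=0$ and $w=w'$, a contradiction. The signs of $z_j$, and hence the pattern, are eventually constant. Therefore $\beta^{(j)}$ converges. \qed

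\subsection{Proofs of Theorem \ref{main} and Theorem \ref{fixed}}
We use three standard facts. A real analytic function on a connected open set is identically zero or has a null zero set. A semialgebraic set with empty interior is null \cite{BCR}. Finally, a real analytic family of symmetric matrices on an interval has an orthonormal basis of eigenvectors that is analytic on the interval, with analytic eigenvalues (Rellich's theorem, \cite[Section II.6]{Kato}). We call these \emph{eigencurves}.

By Theorem \ref{period}, only countably many pattern sequences occur. It suffices to discard a null set for each. The sets involved are Borel, so Fubini's theorem applies.

Put $r=y-X\beta^*$ and $u^*=\lim u_j=\beta^*+X^Tr$. For any pattern that occurs infinitely often, with slopes $D=\mathrm{diag}(d_i)$ and intercepts $c$, we have $\beta^*=Du^*+c$. Define
\[
B=\{i:u_i^*\text{ is a knot}\},\qquad F=\{i\notin B:d_i=1\}.
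\]
For $i\in B\cup F$, the number $x_i^Tr=u_i^*-\beta_i^*$ lies in a finite set $\Lambda$ that depends only on $\Theta$. Since $\Theta$ vanishes near zero, we also have
\begin{equation}
i\notin B\ \text{ and }\ d_i>0\quad\Longrightarrow\quad\beta_i^*\ne0.\label{supp}
\end{equation}

\begin{lemma}\label{knots}
Let $X$ be in general position. For $y$ outside finitely many hyperplanes, $B\ne\emptyset$ implies $|F|\ge n$. For such $y$, an unsaturated limit has $B=\emptyset$ and at most $n$ positive slopes $d_i$.
\end{lemma}
\begin{proof}
There are finitely many choices of $B$, $F$, $D$, $c$, $\beta_B^*$ and $X_{B\cup F}^Tr$. Fix one. Then $r$ lies in an affine space of dimension $n-\rank X_{B\cup F}$. For $i\notin B\cup F$, the coefficient $\beta_i^*=(d_ix_i^Tr+c_i)/(1-d_i)$ is affine in $r$. So $y=r+X\beta^*$ lies in an affine space of dimension at most $n-\rank X_{B\cup F}+\rank X_F$. This is less than $n$ if $B\ne\emptyset$ and $|F|<n$. The last assertion follows from \eqref{supp}.
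\end{proof}

If $B=\emptyset$, then $\beta^*=\Theta(u^*)$ and the pattern is constant from some step $K$ on. The eigenvalues of $DW$ are those of the symmetric matrix $T=D^{1/2}WD^{1/2}$. An eigenvector $a$ of $T$ with nonzero eigenvalue gives the eigenvector $v=D^{1/2}a\ne0$ of $DW$.

\begin{lemma}\label{second}
Let $B=\emptyset$. If all eigenvalues of $DW$ are at most one, then $\beta^*$ is a local minimizer of $f$. If all are less than one, it is strict.
\end{lemma}
\begin{proof}
Expanding the loss gives
\[
f(\beta^*+h)-f(\beta^*)=\bigl[G(\beta^*+h)-G(\beta^*)-h^Tu^*\bigr]-\tfrac12h^TWh.
\]
Let $S=\{i:d_i>0\}$. By \eqref{young}, for small $h$ the contribution of coordinate $i$ to the bracket is $h_i^2/(2d_i)$ if $i\in S$. It is at least $\epsilon|h_i|$ if $i\notin S$, for some $\epsilon>0$. So for small $h$ the difference is at least $\frac12h_S^T(D_{SS}^{-1}-W_{SS})h_S+\frac\epsilon2\|h_{S^c}\|_1$.
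\end{proof}

\paragraph{The equation imposed by convergence.} Still assume $B=\emptyset$, and let $DWv=\rho v$ with $v\ne0$ and $\rho\ge1$. For $j\ge K$ we have $\Delta_{j+1}=DW\Delta_j$, so $v^TW\Delta_{j+1}=\rho\,v^TW\Delta_j$. Since $\Delta_j\to0$,
\begin{equation}
0=v^TW\Delta_K=(\rho-1)v^TW\beta^{(K)}+\rho\,v^TX^Ty+v^TWc.\label{eq}
\end{equation}
The formal orbit is affine in $y$, with $\partial\beta^{(j)}/\partial y=\Gamma_jX^T$, where $\Gamma_0=0$ and $\Gamma_{j+1}=D_j(W\Gamma_j+I)$. So the right side of \eqref{eq} has gradient $Xm$ in $y$, where
\[
m=(\rho-1)\Gamma_K^TWv+\rho v.
\]
If $Xm\ne0$ for just one such eigenpair, the responses that produce this pattern sequence lie in a hyperplane.

Write $\cI_d=\{i:d_i=d\}$. We record three facts. In (a) and (b), $X$ is in general position and $|\cI_d|\le n$ for all $d\ge1$.
\begin{itemize}
\item[(a)] If $\rho\ge1$, then $Xv\ne0$. Otherwise $Dv=\rho v$, and $v$ is a linear relation among the columns in $\cI_\rho$. In particular, $\rho=1$ implies $Xm=Xv\ne0$.
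\item[(b)] If $d\ge1$ and $|\cI_d|=n$, then $d$ is not an eigenvalue of $DW$. Indeed, the rows $\cI_d$ of $DWv=dv$ give $X_{\cI_d}^TXv=0$. Hence $Xv=0$, contrary to (a).
\item[(c)] If $W$ is diagonal and $\rho\ge1$, then $m$ and $v$ have the same support. Indeed, $\Gamma_K$ is then diagonal, and $v_i\ne0$ implies $W_{ii}=\rho/d_i>0$ and so $(\Gamma_K)_{ii}\ge0$.
\end{itemize}

\paragraph{Proof of Theorem \ref{fixed}.} By Lemma \ref{knots}, we need only consider eventually constant pattern sequences whose final pattern has at most $n$ positive slopes. Fix one. Put $\alpha=k_0^{-2}$ and $W(\alpha)=I-\alpha Z^TZ$. Along an eigencurve of $T(\alpha)$, we have $\rho'(\alpha)=-\|Zv(\alpha)\|^2\le0$. So a curve with $\rho(\alpha)\ge1$ for some $\alpha>0$ has $\rho(0)\ge1$.

For such a curve, $v(0)$ is supported on $\cI_{\rho(0)}$. By (c) and general position, $Zm(0)\ne0$. The analytic function $Zm(\alpha)$ therefore has countably many zeros. Let $\mathcal K$ collect the corresponding $k_0$, over all these curves and all slope sequences. For $k_0\notin\mathcal K$, either $DW$ has no eigenvalue $\rho\ge1$ and Lemma \ref{second} applies, or $y$ lies in a hyperplane. \qed

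\paragraph{Proof of Theorem \ref{main}.} We now have to deform the design while keeping its norm fixed. Let $\mathcal O$ be the open set of $Z$ for which the largest eigenvalue of $ZZ^T$ is simple. On $\mathcal O$, the matrix $X$ is analytic in $Z$. Call $Z$ \emph{generic} if the following hold.
\begin{itemize}
\item $Z$ is in general position.
\item For each set $\cJ$ of $n+1$ indices, the row space of $Z_\cJ$ contains no nonzero vector with all entries in $\Lambda$.
\item If $p\ge2$ and $Z_{-k}$ omits column $k$, then $Z_{-k}Z_{-k}^T$ has a simple largest eigenvalue, whose eigenvector is not orthogonal to column $k$. This is required for every $k$.
\end{itemize}
Almost every $Z$ is generic. Multiply column $k$ of a generic $Z$ by $s$ and the other columns by $t$, with $(s,t)\ne(0,0)$. The result lies in $\mathcal O$. This is clear if $st=0$ or $p=1$ with $s\ne0$. Otherwise the largest eigenvalue exceeds $t^2\|Z_{-k}\|_2^2$, which bounds the second one by interlacing. (We use $s=0$ only when $p>n$.)

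Discard the nongeneric $Z$ and the responses excluded by Lemma \ref{knots}. There are four cases. Unsaturated limits fall under Case 1, which uses neither (A1) nor (A2).

\medskip
\noindent\emph{Case 1: $B=\emptyset$ and $|\cI_d|\le n$ for all $d\ge1$.}
Let $\mathcal Z$ be the set of $Z$ in general position for which $DW$ has an eigenvalue $\rho\ge1$, and $Xm=0$ for every eigenpair with $\rho\ge1$. Outside $\mathcal Z$, either $\beta^*$ is a strict local minimizer or $y$ lies in a hyperplane. The set $\mathcal Z$ is semialgebraic, so it suffices to show that it has no interior.

Suppose it has, and take a generic interior point $Z$. If $|\cI_d|=n$ for some $d\ge1$, let $d$ be the largest such slope and choose $k\in\cI_d$. Otherwise choose any $k$. Multiply all columns except the $k$th by $t$, and let $X(t)$ be the normalized matrix. It is analytic near $[0,1]$ and in general position for $t>0$.

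Consider the eigencurves of $T(t)$. By (a) and $Z\in\mathcal Z$, some curve has $\rho(1)>1$. Every such curve has $X(t)m(t)=0$ near $t=1$, and hence on $[0,1]$. By (a) it does not take the value one on $(0,1]$, so $\rho(0)\ge1$.

We can choose such a curve with
\begin{equation}
|\cI_{\rho(0)}\cup\{k\}|\le n.\label{few}
\end{equation}
This is automatic unless there is a second slope $d'\in[1,d)$ with $|\cI_{d'}|=n$. In that event take a curve with $\rho(0)=d$. One exists because $n\ge2$, so that $\cI_d\setminus\{k\}$ is nonempty. By (b) the curve stays above $d'$, and so $\rho(1)>1$.

At $t=0$, $W$ is diagonal with $W_{ii}=1$ for $i\ne k$. By (c), $m(0)$ is nonzero and supported on $\cI_{\rho(0)}\cup\{k\}$. In terms of the columns of $X(1)$, the identity $X(t)m(t)=0$ reads
\[
m_k(t)x_k+t\sum_{i\ne k}m_i(t)x_i=0.
\]
Its value at zero gives $m_k(0)=0$. Its derivative at zero gives $m_k'(0)x_k+\sum_{i\ne k}m_i(0)x_i=0$. By \eqref{few}, this is a nontrivial relation among at most $n$ columns, which is impossible.

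\medskip
\noindent\emph{Case 2: $B=\emptyset$ and $|\cI_d|>n$ for some $d>1$.}
Take $\cJ\subset\cI_d$ with $|\cJ|=n+1$. Let $v$ be the vector of signed maximal minors of $X_\cJ$, extended by zero. Then $Xv=0$ and $DWv=dv$, so \eqref{eq} becomes
\begin{equation}
v^T\bigl((d-1)\beta^{(K)}+c\bigr)=0.\label{ker}
\end{equation}
For the formal orbit, the left side is analytic on $\mathcal O\times\R^n$. Fix $i\in\cJ$. Each component of $\mathcal O$ contains a generic matrix, and hence the matrix obtained by shrinking its $i$th column to zero. There $v$ is a nonzero multiple of the unit vector $e_i$, and $\beta_i^{(K)}$ is a composition of branches applied to $\beta_i^{(0)}$. By (A2), $\beta_i^{(K)}$ is not the fixed point of $t\mapsto dt+c_i$, so \eqref{ker} fails. This case therefore occurs only on a null set.

\medskip
In the two remaining cases $|B\cup F|>n$. Since $x_i^Tr\in\Lambda$ on $B\cup F$, genericity gives $r=0$ and $u^*=\beta^*$. By (A1), each $u_i^*$ is zero or has absolute value at least $t_*$. Thus
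\[
B=\{i:|\beta_i^*|=t_*\},\qquad F=\{i:|\beta_i^*|>t_*\},
\]
and all other coordinates of $\beta^{(j)}$ are eventually zero.

\medskip
\noindent\emph{Case 3: $B=\emptyset$ and $|\cI_1|>n$.}
All slopes are zero or one, so $T=DWD\preceq I$. By Lemma \ref{second}, $\beta^*$ is a local minimizer, and $X\beta^*=y$.

\medskip
\noindent\emph{Case 4: $B\ne\emptyset$.}
Here $|F|\ge n$. We show that this case occurs only on a null set. Along with the pattern sequence, fix $B$, $F$ and $\beta_B^*$, and put $A=B\cup F$. Choose $K$ so that the patterns have period two from step $K-1$ on. From then on, the branches used on $F$ are the identity, and those used outside $A$ are zero. Those used at $i\in B$ fix $\beta_i^*=\pm t_*$, and have slopes in $[1,\bar d]$ by (A1).

Restrict all vectors and matrices to $A$, and put $D=D_K$, $D'=D_{K+1}$ and $M=D^{1/2}WD'^{1/2}$. On $\Omega=\{Z\in\mathcal O:\rank Z_F=n\}$ define $\beta^\circ$ by
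\[
\beta_B^\circ=\beta_B^*,\qquad\beta_F^\circ=X_F^T(X_FX_F^T)^{-1}(y-X_B\beta_B^*).
\]
Both affine steps fix $\beta^\circ$. With $a=D'^{-1/2}(\beta^{(K)}-\beta^\circ)$, we therefore have
\[
D'^{-1/2}(\beta^{(K+2l)}-\beta^\circ)=(M^TM)^la.
\]
Let $\Pi$ be the orthogonal projector onto the eigenspaces of $M^TM$ with eigenvalue at least one. The last display converges, so its limit is $\Pi a$. Fixing $i\in B$, we conclude that
\begin{equation}
e_i^T\Pi a=0.\label{proj}
\end{equation}

We claim that $\rank\Pi=|A|-n$ throughout $\Omega$. This rank is the number of nonpositive eigenvalues of the quadratic form $Q=\|\xi\|^2+\|\xi'\|^2-2\xi^TM\xi'$ on $\R^A\times\R^A$. Substituting $D^{1/2}\xi=s+h$ and $D'^{1/2}\xi'=s-h$ gives
\[
Q=(s+h)^TD^{-1}(s+h)+(s-h)^TD'^{-1}(s-h)-2s^TWs+2h^TWh.
\]
If $h=0$ and $X_As=0$, then $Q=s^T(D^{-1}+D'^{-1}-2I)s\le0$. This subspace has dimension $|A|-n$. If instead $s_B=0$, then, because $D=D'=I$ on $F$,
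\[
Q=2\|X_Fs_F\|^2+h^T(D^{-1}+D'^{-1}+2W)h\ge2\|X_Fs_F\|^2+2(1/\bar d+1-\mu)\|h\|^2.
\]
So $Q$ is positive definite on the subspace where $s_B=0$ and $s_F$ lies in the row space of $X_F$. That subspace has codimension $|A|-n$, and the claim follows.

At every point of $\Omega$, the $|A|-n$ largest eigenvalues of $M^TM$ are thus separated from the rest. The contour integral formula for $\Pi$ shows that it is analytic on $\Omega$. Hence the left side of \eqref{proj}, computed from the formal orbit, is analytic on $\Omega\times\R^n$.

As in Case 2, each component of $\Omega$ contains a matrix whose $i$th column is zero. There $e_i$ is an eigenvector of $M^TM$ with eigenvalue $D_{ii}D'_{ii}\ge1$. So
\[
e_i^T\Pi a=(D'_{ii})^{-1/2}(\beta_i^{(K)}-\beta_i^*),
\]
which is nonzero by (A2). Thus \eqref{proj} holds only on a null set.

\medskip
Outside a null set only Cases 1 and 3 remain. In both of them $B=\emptyset$, and all the assertions follow. \qed

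\subsection{Proofs of Proposition \ref{arith} and Proposition \ref{sharp}}
For Proposition \ref{arith}, rescale so that $\lambda=1$. For the soft and hybrid rules, $\mathcal T$ is empty. For the hard rule, every branch fixes zero.

For SCAD, $\mathcal T=\{\pm a\}$. Write $a=k/l$ in lowest terms, with $l>1$. The branches are $0$, $t$, $t\pm1$ and $((k-l)t\pm k)/(k-2l)$. They preserve the ring $\mathbb Z[1/(k-2l)]$. This ring does not contain $\pm a$, because $l$ is coprime to $k-2l$.

For MCP, $\mathcal T=\{\pm\gamma\}$. Write $\gamma=k/l>2$ in lowest terms, and take a prime dividing $k-l\ge2$. It divides neither $k$ nor $l$. The branches are $0$, $t$ and $k(t\pm1)/(k-l)$. By induction, every nonzero number reached from zero has this prime in its reduced denominator, whereas $\pm\gamma$ does not. \qed

\medskip
For Proposition \ref{sharp}(i), $W$ is the scalar $w=1-\mu<0$, and $t-w\Theta(t)$ is strictly increasing. Any limit satisfies $u^*-w\beta^*=b$, where $\beta^*$ is a one-sided limit of $\Theta$ at $u^*$. If $\Theta$ jumps at $t$, this is impossible for $b$ strictly between $t-w\Theta(t-)$ and $t-w\Theta(t+)$.

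If $\Theta$ is continuous, then for an open interval of $b$ the unique fixed point has $u^*$ inside a piece of slope $\bar d$. The nonincreasing map $\beta\mapsto\Theta(w\beta+b)$ has slope $\bar dw\le-1$ near that point. Its orbit converges only if it starts there, which happens for at most one $b$.

For (ii), choose $X_0$ with $X_0X_0^T=I/2$ and $X_0^Tg=\mathbf 1$ for some $g\in\R^n$. Put $y_0=3X_0\mathbf 1-g/4$. On $[1,3]$ we have $\Theta(t)=3+\frac32(t-3)$. As long as all coordinates of $u_j$ stay in this interval, $\beta^{(j)}=3\cdot\mathbf 1-X^T\xi_j$, where
\[
\xi_0=0,\qquad\xi_{j+1}=\tfrac32\bigl((I-XX^T)\xi_j+3X\mathbf 1-y\bigr),\qquad u_j=3\cdot\mathbf 1-\tfrac23X^T\xi_{j+1}.
\]
At $(X_0,y_0)$ this recursion contracts by the factor $3/4$, and $u_j=(2+(3/4)^{j+1})\mathbf 1$. For all nearby data it is still a contraction, and all coordinates of all $u_j$ stay in a compact subset of $(1,3)$. At the limit, $f$ has Hessian $\Sigma-I/3$, which has a negative eigenvalue because $p>n$.

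For (iii), take $X=[x,x]$ with $\|x\|^2=1/4$, and let $s=x^Ty\in(1,3/2)$. Both coordinates follow $\theta\mapsto\frac34\theta+\frac32(s-1)$ and converge to $6(s-1)\in(0,3)$. There $f$ has negative curvature in the direction $(1,-1)^T$. \qed

\end{document}
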